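# The Price of Regenerative Energy for Periodic Timetables on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A braking train can pass its energy to an accelerating one only if the timetable makes the two meet. We determine how much travel time this costs when such meetings must be arranged at all hubs of a network at once. We work in the model PESP-Passenger-Energy of Roth, Jäger, Lindner, and Schöbel. Let $T$ be the period, and let every hub be served by at least $d$ lines with common acceleration and braking times. We give a polynomial-time algorithm that attains a $(1-\varepsilon)$-fraction of the matching upper bound on the brake-traction overlap and prolongs each driving and waiting activity by
$$O\!\left(\frac{T}{d\sqrt\varepsilon+d^{2/3}}\right),$$
rounded up, whatever the size and shape of the network. This is optimal up to a constant factor for all $\varepsilon\in[0,1/2]$. For small $\varepsilon$ it is NP-hard to do better, even on instances in which the two objectives do not conflict. Consequently, if each activity may be prolonged by $s$, maximizing the overlap changes from NP-hard to polynomial at $d=\Theta((T/s)^{3/2})$.

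## 1 Introduction

Electric trains feed energy back into the power supply when they brake. This energy is used most efficiently if a nearby train accelerates at the same moment. To arrange such coincidences, a planner has to hold some trains back, and the passengers pay for this with their time. The basic question is how much time a given share of the energy costs.

Roth, Jäger, Lindner, and Schöbel [RJLS26] formalize this question as a bicriteria extension of the Periodic Event Scheduling Problem (PESP). They analyze each of the two objectives at a single station, compute Pareto fronts in two case studies, and name network-scale instances as the next step.

At a single station, synchronization mainly harms transferring passengers. Those who stay on board need not suffer, because the trains can be scheduled one after another. In a network this is no longer possible, since shifting a line at one station shifts it at all its other stations. This causes a second conflict, whose worst-case size we determine.

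The exponent $2/3$ in the answer has a simple informal explanation. If each activity can be prolonged by $s$, a line needs about $T/s$ stops to change its position in the period substantially. It thus acts like a variable occurring in $T/s$ constraints, and discrepancy theory suggests that an imbalance of $\sqrt{T/s}$ trains remains at a hub. A hub with $d$ lines can absorb an imbalance of about $ds/T$ trains locally. The two quantities agree for $s=T/d^{2/3}$.

**Our contribution.** Write $\tau:=T/(d\sqrt\varepsilon+d^{2/3})$.

1. On every network whose hubs have at least $d$ lines, we compute a timetable that loses at most an $\varepsilon$-fraction of the possible overlap and adds $O(\tau)$ to each driving and waiting activity. The case $\varepsilon=0$ is included. The mean transfer wait can at the same time be kept close to $T/2$.
2. We show that the order $\tau$ is optimal for all $\varepsilon\le 1/2$, and that $T/2$ is optimal as $\varepsilon\to0$. For small $\varepsilon$, beating the order $\tau$ is NP-hard even if full overlap is possible at no cost.
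3. For the overlap objective alone, we locate the transition between NP-hardness and polynomial solvability up to a constant factor. Below the transition, we determine the order of the best relative error achievable in polynomial time.

**Structure of the paper.** Section 2 discusses related work and Section 3 sets up the model. Section 4 states the results. The algorithm is developed in Section 5 and the lower bounds in Section 6. Section 7 discusses limitations and open questions.

## 2 Literature

PESP goes back to Serafini and Ukovich [SU89]. Liebchen [Lie08] proved MAXSNP-hardness of two optimization variants, and Lindner and Reisch [LR22] studied its parameterized complexity. Synchronization of braking and acceleration has mostly been approached by mathematical programming, for example by Ramos et al. [RPFC08], Das Gupta, Tobin, and Pavel [DTP16], and, for periodic timetables with passenger objectives, Wang, Zhu, and Corman [WZC22].

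The closest work is [RJLS26], from which we take the model and the matching bound. For one station with all energy activities, it gives an additive guarantee for the overlap (Theorem 6.13) and an exact algorithm for equal acceleration or braking times (Proposition 7.2). We are not aware of earlier tight bounds for this trade-off on networks.

Our algorithm uses the Komlós conjecture, recently proved by Guo, Fang, and Lu [GFL26a, GFL26b]; see also Karingula and Lovett [KL26]. Two further ideas have well-known precedents. Leighton, Maggs, and Rao [LMR94] insert delays on a hierarchy of scales in packet routing, and Bansal, Jiang, Singla, and Sinha [BJSS20] control interval discrepancy through Haar coefficients.

Our reduction follows the plan of Charikar, Newman, and Nikolov [CNN11], who amplify a constant gap to a square-root discrepancy by combining many disjoint constraints. They use Hadamard matrices. Our variables may drift along a line and must be tested at every time scale, so we use random offsets and Dudley's chaining method, see [VW96].

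## 3 Problem Description

### 3.1 Preliminaries

We recall the model of [RJLS26]. An instance has a period $T\in\mathbb N$ and a set $E$ of arrival and departure *events*. Each event belongs to a line and a station. A line has at most one arrival and one departure per station. There are three kinds of activities.

- The driving and waiting activities, together called *line activities* $A_{\rm line}$, join the events of each line into a directed path.
- A *transfer activity* in $A_{\rm trans}$ leads from an arrival to a departure of another line at the same station.
- An *energy activity* $ji\in A_{\rm energy}$ leads from a departure $j$ to an arrival $i$ at the same station.

Each activity $a$ has integer bounds $0\le l_a<T$ and $l_a\le u_a<l_a+T$. We call $u_a-l_a$ its *span*. Transfer and energy activities have span $T-1$, and energy activities have $l_a=0$.

A timetable $\pi\colon E\to\{0,\dots,T-1\}$ gives $a=ij$ the tension $x_a=l_a+((\pi_j-\pi_i-l_a)\bmod T)$. It is feasible if $x\le u$. We call $x_a-l_a$ the *extra time* of $a$. With passenger numbers $w_a\ge 0$ on line and transfer activities, the travel time equals a constant plus
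$$\Delta:=\sum_a w_a(x_a-l_a).$$

Each departure $j$ has an acceleration time $t^{\rm ac}_j$ and each arrival $i$ a braking time $t^{\rm br}_i$. These are positive integers with $t_j^{\rm ac}+t_i^{\rm br}<T$ for $a=ji\in A_{\rm energy}$. Let $t_a^{\min}$ and $t_a^{\max}$ be the smaller and the larger of the two. By [RJLS26, Lemma 3.2], the *overlap* on $a$ is
$$o_a=\max\{0,\ \min\{x_a,\ t_a^{\min},\ t_a^{\min}+t_a^{\max}-x_a\}\}.\tag{1}$$
It is *full*, that is, equal to $t^{\min}_a$, exactly if $t_a^{\min}\le x_a\le t_a^{\max}$.

A *solution* consists of a feasible timetable and a matching $M\subseteq A_{\rm energy}$. Its overlap is $\sum_{a\in M}o_a$. *PESP-Passenger-Energy* asks for small $\Delta$ and large overlap, and *PESP-Energy* only for large overlap. The overlap never exceeds the *matching bound* $W$, the maximum weight of a matching in $A_{\rm energy}$ with respect to $t^{\min}$.

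We write $[n]=\{1,\dots,n\}$, and $f\lesssim g$ means $f\le Cg$ with an absolute constant $C$.

### 3.2 Hub Networks

**Definition 3.1 (Hub Network).** A *hub* is a station with at least one energy activity. An instance is a *$d$-hub network* if each hub $v$ has $n_v\ge d$ arrivals, $n_v$ departures, and all $n_v^2$ energy activities, and its trains share one acceleration time and one braking time.

The times may differ between hubs. Line routes, lower bounds, transfers, and the other stations are unrestricted. Corollary 5.4 below covers individual acceleration and braking times.

### 3.3 Phases

Let $\mathbb T=\mathbb R/\mathbb Z$ be the circle, with distance $\operatorname{dist}$. The *phase* of an event is the normalized midpoint of its braking or acceleration interval:
$$\theta_i=\frac{\pi_i-t_i^{\rm br}/2}{T}\in\mathbb T\ \text{ for an arrival } i,\qquad \theta_j=\frac{\pi_j+t_j^{\rm ac}/2}{T}\in\mathbb T\ \text{ for a departure } j.$$
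We use this definition for real event times as well.

**Lemma 3.2.**

(a) *Let $s\in\mathbb N$, and let $\pi\in\mathbb R^E$ satisfy $\pi_j-\pi_i\in[l_a,l_a+s]+T\mathbb Z$ for all $a=ij\in A_{\rm line}$. Then the timetable $\lfloor\pi\rfloor\bmod T$ has extra time at most $s$ on each line activity. It has full overlap on each energy activity whose ends have equal phases under $\pi$.*

(b) *If $t_j^{\rm ac}=t_i^{\rm br}=t$, then $o_{ji}=\max\{0,\ t-T\operatorname{dist}(\theta_i,\theta_j)\}$.*

*Proof.* (a) Rounding down two numbers rounds their difference up or down, so integer bounds on the difference are preserved. Equal phases mean $\pi_i-\pi_j\equiv(t_j^{\rm ac}+t_i^{\rm br})/2 \pmod T$, and this value lies in $[t^{\min}_{ji},t^{\max}_{ji}]$. Part (b) follows from (1) and $\theta_i-\theta_j=(x_{ji}-t)/T$. ∎

## 4 Overview of the Results

Throughout, $\tau=T/(d\sqrt\varepsilon+d^{2/3})$.

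**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon\in[0,1]$, and let $b\ge1$ and $s\ge C_0b\tau$ be integers. For any $d$-hub network whose line activities have span at least $\min\{s,T-1\}$, a randomized polynomial-time algorithm returns a solution such that*

(a) *the overlap is at least $(1-\varepsilon)W$,*

(b) *each line activity has extra time at most $s$,*

(c) *each transfer has expected extra time at most $(1+1/b)\,T/2+5s$.*

*Properties (a) and (b) hold with certainty. For $b=1$ the algorithm is deterministic.*

In particular, the Pareto front contains a point with overlap at least $(1-\varepsilon)W$ and
$$\Delta\le s\cdot w(A_{\rm line})+\bigl((1+1/b)\,T/2+5s\bigr)\cdot w(A_{\rm trans}).$$
Proposition 6.6 shows that the term $T/2$ is needed. The next theorem does the same for $\tau$.

**Theorem 4.2.** *There are absolute constants $c_0,\varepsilon_0,C_1>0$ with the following property. Fix integers $d,t\ge1$, a multiple $T\ge C_1dt$ of $3$, and $s\in\{0,\dots,T-1\}$. Consider $d$-hub networks with period $T$ and no transfers, in which all acceleration and braking times equal $t$ and all line activities have span $s$.*

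(a) *For each $\varepsilon\in[0,1/2]$ there is such an instance in which every solution with overlap at least $(1-\varepsilon)W$ has $\Delta>c_0\,\tau\,w(A_{\rm line})$.*

(b) *For each fixed $\varepsilon\in[0,\varepsilon_0]$, it is NP-hard to distinguish instances as in (a) from instances that have a solution with overlap $W$ and $\Delta=0$.*

Without transfers, the minimum of $\Delta$ is zero. Part (a) therefore measures the actual loss against the passenger optimum. It applies in particular to $s=T-1$, where every timetable is feasible.

**Corollary 4.3.** *Consider PESP-Energy on $d$-hub networks whose line activities have span $s\ge1$, and put $q=T/s$.*

(a) *If $d\ge(C_0q)^{3/2}$, the optimum equals $W$ and an optimal solution can be found in polynomial time.*

(b) *For every $d$, overlap at least $(1-(C_0q/d)^2)\,W$ can be attained in polynomial time.*

(c) *Let $T\ge C_1d$ be a multiple of $3$. If $d\le(c_0q/2)^{3/2}$, it is NP-hard to approximate the optimum within the factor $1-\min\{\varepsilon_0,(c_0q/(2d))^2\}$.*

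*Proof.* For (a) and (b), apply Theorem 4.1 with $b=1$ and with $\varepsilon=0$ or $\varepsilon=(C_0q/d)^2$, respectively. If the latter exceeds $1$, then (b) is trivial.

For (c), let $\varepsilon$ be the stated minimum. Then $d\sqrt\varepsilon+d^{2/3}\le c_0q$, so $s\le c_0\tau$. Every feasible timetable thus has $\Delta\le c_0\tau w(A_{\rm line})$. The two cases of Theorem 4.2(b) with $t=1$ therefore have optimum less than $(1-\varepsilon)W$ and equal to $W$, respectively. ∎

Table 1 compares these results with the one-station case.

| | One station | $d$-hub networks |
|---|---|---|
| Extra time per line activity for overlap $W$ | $O(T/d)$ | $\Theta(T/d^{2/3})$ |
| The same for overlap $(1-\varepsilon)W$, $\frac1d\le\varepsilon\le\frac12$ | $0$ | $\Theta(\tau)$ |
| PESP-Energy, $d\ge (C_0q)^{3/2}$ | polynomial | polynomial |
| PESP-Energy, $d\le (c_0q/2)^{3/2}$ | polynomial | NP-hard |

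*Table 1: Worst-case prices and complexity for $T\ge C_1d$ divisible by $3$. The one-station column follows from [RJLS26, Theorem 6.3 and Proposition 7.2].*

## 5 Synchronizing All Hubs Simultaneously

We first spread the arrivals and the departures of every hub evenly over the period. Small local corrections then make them coincide.

### 5.1 Equidistribution along Paths

We use the following result as a black box.

**Theorem 5.1** (Guo, Fang, and Lu [GFL26a, GFL26b]). *For real vectors $v_1,\dots,v_n$ of Euclidean norm at most $1$ in any finite dimension, there are signs $\xi_i\in\{\pm1\}$ with $\|\sum_i\xi_iv_i\|_\infty\lesssim1$. Such signs can be found in deterministic polynomial time.*

The algorithm of [GFL26b] uses unit-cost real arithmetic. Polynomial bit complexity for rational input is due to Li, see [GFL26b, Section 1.2].

**Theorem 5.2.** *There is an absolute constant $K\in\mathbb N$ with the following property. Let a finite set $E$ be partitioned into paths. Let $\mathcal G$ be a family of disjoint subsets of $E$, each containing at most one element of each path. Let $c\in\mathbb T^E$ and $0<\sigma<h\le1$. Then there is $y\in\mathbb R^E$ such that*

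(a) *$|y_e-y_{e'}|\le\sigma$ whenever $e,e'$ are consecutive on a path,*

(b) *for every $G\in\mathcal G$ and every interval $J\subseteq\mathbb T$ of length $|J|\le h$,*
$$\Bigl|\,\#\{e\in G: c_e+y_e\in J\}-|G|\,|J|\,\Bigr|\le K\bigl(\sqrt{h/\sigma}+\sigma|G|\bigr).$$

*For rational data, $y$ can be computed in time polynomial in the input size and $1/\sigma$.*

*Proof.* Put $\kappa=\log_2(1/h)$ and $k^*=\lceil\log_2(1/\sigma)\rceil$, so that $\sigma/2<2^{-k^*}\le\sigma$. For $k\in[k^*]$ let
$$L_k=\bigl\lceil 52\,\sigma^{-1}\,2^{-k+|k-\kappa|/4}\bigr\rceil .$$
The number being rounded exceeds $26$, so rounding changes it by a factor less than $2$. We will use that $\sum_{k\in\mathbb Z}2^{-|k-z|/4}\le13$ for all real $z$.

*Step 1: A family of vectors satisfying (a).* Let $\psi(z)=\min\{1,4\operatorname{dist}(z,\mathbb Z)\}$. A *layer* is a pair $(k,\beta)$ with $k\in[k^*]$ and $\beta\in\{0,1/2\}$. We call $k$ its *scale*.

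In this layer, the element $e$ at position $p$ of its path gets the coordinate $z_e=p/L_k+\beta$. The elements of one path with the same value $\lfloor z_e\rfloor$ form a *window*, which has at most $L_k$ elements. Each window $B$ receives a sign $\xi_B$. The layer contributes $\xi_Ba_e$ to each $e\in B$, where $a_e=2^{-k-1}\psi(z_e)$. Let $y_e$ be the sum of the contributions of all layers.

The function $\psi$ is $4$-Lipschitz and vanishes at the integers. Hence, for any signs, the contributions of a layer to consecutive elements differ by at most
$$2^{1-k}/L_k\le(\sigma/26)\,2^{-|k-\kappa|/4}.$$
Summing over all layers gives (a).

*Step 2: Random signs.* Let the signs be independent and uniform. Add independent auxiliary variables $U_e$, uniform on $[-2^{-k^*-1},2^{-k^*-1}]$, and put $Y_e=c_e+y_e+U_e\in\mathbb T$.

For every $z$, at least one of $\psi(z)$ and $\psi(z+1/2)$ equals $1$. So for every $e$ and $k$ we can select a layer of scale $k$ that contributes exactly $\pm2^{-k-1}$ to $e$. Downward induction on $k\in\{0,\dots,k^*\}$ shows:

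$(*)$ The sum of $U_e$ and the selected contributions of scales $k+1,\dots,k^*$ is uniform on $[-2^{-k-1},2^{-k-1}]$.

The case $k=0$ shows that $Y_e$ is uniform on $\mathbb T$.

*Step 3: Fixing one layer.* We fix the signs layer by layer, in order of nondecreasing $k$. Let $\lambda_G$ be the sum over $e\in G$ of the laws of $Y_e$, given the signs fixed so far. Initially, $\lambda_G(J)=|G||J|$ for all $J$.

Consider the next layer $(k,\beta)$, and let $X_e$ be $Y_e$ without the contribution of this layer. Fixing $\xi_B$ changes the law of $Y_e$, $e\in B$, by $\xi_B\nu_e$, where
$$\nu_e=\tfrac12\bigl(\operatorname{law}(X_e+a_e)-\operatorname{law}(X_e-a_e)\bigr).$$
By $(*)$, both laws are mixtures of uniform distributions on intervals of length $2^{-k}$.

Let $\mathcal D_m$ be the set of dyadic intervals of length $2^{-m}$ in $[0,1)$. For $I\in\mathcal D_m$ with halves $I',I''$ and a signed measure $\nu$, put $\langle\nu,I\rangle=\nu(I')-\nu(I'')$.

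Suppose $\nu$ is the uniform distribution on an interval of length $2^{-k}$. Then $\langle\nu,I\rangle=0$ unless an endpoint of this interval lies in the interior of $I$. This happens for at most two $I\in\mathcal D_m$, and for these $|\langle\nu,I\rangle|\le2^{k-m-1}$. Also $\sum_{I\in\mathcal D_m}|\langle\nu,I\rangle|\le1$. Taking mixtures, we obtain
$$\sum_{I\in\mathcal D_m}|\langle\nu_e,I\rangle|\le\min\{1,2^{k-m}\}.\tag{2}$$

Put $\omega_{k,m}=2^{(m-k)/2+|m-k|/4}$, so that $\omega_{k,m}\min\{1,2^{k-m}\}=2^{-|m-k|/4}$. For each window $B$ of the layer, define a vector $v_B$ with entries
$$v_B(G,I)=\omega_{k,m}\sum_{e\in B\cap G}\langle\nu_e,I\rangle\qquad(G\in\mathcal G,\ I\in\mathcal D_m,\ 0\le m<k^*).$$
Since $|B\cap G|\le1$, the entries for a fixed $G$ have $\ell_1$-norm at most $13$ by (2). At most $L_k$ sets $G$ meet $B$, so $\|v_B\|_2\le13\sqrt{L_k}$.

Choose the signs of the layer by applying Theorem 5.1 to these vectors. The resulting change $\nu_G$ of $\lambda_G$ has total mass zero. For $I\in\mathcal D_m$ with $m<k^*$, it satisfies
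$$|\langle\nu_G,I\rangle|\lesssim\frac{\sqrt{L_k}}{\omega_{k,m}}\lesssim\sigma^{-1/2}\,2^{-m/2+|k-\kappa|/8-|m-k|/4}.\tag{3}$$

*Step 4: Summing over the layers.* Call $J$ a *grid interval* if its endpoints are multiples of $2^{-k^*}$. Let $J$ be one with $|J|\le5h$. Its Haar expansion is, almost everywhere,
$$\mathbf 1_J=|J|+\sum_{m<k^*}\sum_{I\in\mathcal D_m}\frac{|J\cap I'|-|J\cap I''|}{|I|}\,(\mathbf 1_{I'}-\mathbf 1_{I''}).$$
For each $m$, at most two coefficients are nonzero, and their absolute values are at most $5\min\{1,2^{m-\kappa}\}$. Moreover,
$$2^{-m/2}\min\{1,2^{m-\kappa}\}=\sqrt h\,2^{-|m-\kappa|/2}.$$
After all layers are fixed, (3) and $|k-\kappa|\le|m-k|+|m-\kappa|$ therefore give
$$\begin{aligned}\bigl|\lambda_G(J)-|G||J|\bigr|&\lesssim\sqrt{h/\sigma}\sum_{k,m}2^{|k-\kappa|/8-|m-k|/4-|m-\kappa|/2}\\&\le\sqrt{h/\sigma}\sum_{k,m}2^{-|m-k|/8-3|m-\kappa|/8}\ \lesssim\ \sqrt{h/\sigma}.\end{aligned}\tag{4}$$

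*Step 5: Removing the auxiliary variables.* Only the $U_e$ are still random. Let $J$ be any interval with $|J|\le h$. There are grid intervals $J^-\subseteq J\subseteq J^+$, possibly empty or all of $\mathbb T$, whose lengths differ from $|J|$ by at most $4\sigma$ and for which
$$Y_e\in J^-\ \Rightarrow\ c_e+y_e\in J\ \Rightarrow\ Y_e\in J^+.$$
The count in (b) lies between $\lambda_G(J^-)$ and $\lambda_G(J^+)$, so (4) yields (b).

*Running time.* There are $O(1/\sigma)$ dyadic intervals, and each law is a mixture of at most $4^{k^*}=O(\sigma^{-2})$ uniform distributions. Rounding each $\omega_{k,m}$ down to a power of two makes all entries rational and changes only the constants. ∎

### 5.2 From Equidistribution to a Matching

A *pool* of size $n$ consists of $n$ arrivals and $n$ departures at one station, with all $n^2$ energy activities between them present.

**Proposition 5.3.** *Let $\varepsilon,b,s$ and the spans be as in Theorem 4.1, for an arbitrary instance with given disjoint pools of size at least $d$. Then the conclusion of Theorem 4.1 holds with (a) replaced by the following: in every pool of size $n$, the matching has at least $(1-\varepsilon)n$ activities with full overlap.*

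Theorem 4.1 follows by taking each hub as a pool, because all energy activities of a hub have the same weight.

*Proof.* If $s\ge T$, every timetable is feasible. In this case, give all events phase $0$ and apply Lemma 3.2(a). From now on let $s<T$.

*Parameters.* Set $C_0=3K(4+16K)$ and
$$\sigma=\frac{s}{(2+8K)T},\qquad Q=\Bigl\lceil\frac{b^2}{\sigma^3d^2}\Bigr\rceil,\qquad h=\frac1Q .$$
The assumption on $s$ gives $\sigma\ge3Kb/\max\{d\sqrt\varepsilon,d^{2/3}\}$. If the maximum is $d^{2/3}$, then $Q=1$. Hence $Q>1$ implies $\sigma d\sqrt\varepsilon\ge3Kb$, and then
$$4K\sigma Q\le\frac{8Kb^2}{(\sigma d)^2}\le\varepsilon.\tag{5}$$
In both cases $\sigma<h$. Also $1/\sigma\le d$, so Theorem 5.2 will run in polynomial time.

*Spreading the events.* Start with real event times in which each line activity $a$ lasts $l_a+s/2$, and let $c$ be their phases. Assign each line independently and uniformly to one of $b$ classes. For every pool and class, put into $\mathcal G$ the set of arrivals of this pool and class, and likewise the set of departures.

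Add the vector $y$ from Theorem 5.2 to the phases. Then rotate each class by an independent, uniformly random multiple of $1/T$. For $b=1$ the rotation is omitted.

Consider the $n$ arrivals, or the $n$ departures, of a pool. For each interval $J$ with $|J|\le h$, the number of their phases in $J$ differs from $n|J|$ by at most
$$K\bigl(b\sqrt{h/\sigma}+\sigma n\bigr)\le K(\sigma d+\sigma n)\le2K\sigma n.\tag{6}$$

*Matching.* Divide $\mathbb T$ into $Q$ cells $[z,z+h)$. Within each pool and cell, sort the arrivals and the departures by phase. Match the $r$-th arrival with the $r$-th departure whenever both exist.

If $Q=1$, this matches the whole pool. Otherwise, (6) leaves at most $4K\sigma n$ arrivals unmatched per cell, and by (5) at most $\varepsilon n$ in total.

Suppose that the $r$-th arrival of a cell has phase $z+\zeta$. Then $[z,z+\zeta)$ contains fewer than $r$ arrivals and $[z,z+\zeta]$ contains at least $r$. By (6), $|\zeta-r/n|\le2K\sigma$. The same holds for departures. Move both events of the $r$-th pair to the phase $z+r/n$.

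The duration of each line activity now differs from $l_a+s/2$ by at most $(1+4K)\sigma T=s/2$. Lemma 3.2(a) gives a feasible timetable with extra time at most $s$ on line activities and full overlap on the matching.

*Transfers.* The two lines of a transfer $a=ij$ lie in the same class with probability $1/b$. In that case we bound its extra time by $T$.

Otherwise, let $Z=(\pi_j-\pi_i-l_a)\bmod T$, evaluated directly after the rotation. Given the classes, $Z$ is uniform on $T$ points of $[0,T)$ with spacing $1$. The later moves and the rounding change $\pi_j-\pi_i$ by at most $\varrho=s/2+1$. So the final extra time is at most $Z+\varrho$ unless $Z<\varrho$, which has probability at most $(\varrho+1)/T$. Its expectation is therefore at most
$$(T+1)/2+2\varrho+1\le T/2+5s.$$
Combining the two cases gives (c). ∎

### 5.3 Individual Acceleration and Braking Times

The additive guarantee of [RJLS26, Theorem 6.13] has the following counterpart on networks. As at one station, the error does not depend on the number of trains.

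**Corollary 5.4.** *Suppose that all line activities have span at least $s\ge1$ and that each station has either all energy activities or none. For a hub $v$, let $W_v$ be its matching bound and $t_v$ its largest value $t_a^{\min}$. In polynomial time one can find a solution with overlap at least $W_v-O((T/s)^{3/2})\,t_v$ at every hub $v$.*

*Proof.* Let $n$ be the smaller of the numbers of arrivals and departures at $v$. Keep the $n$ longest braking times and the $n$ longest acceleration times. Matching them in sorted order is optimal [RJLS26, Lemma 6.8]. Let $\rho_1\le\dots\le\rho_n=t_v$ be the weights of these pairs.

Put $d=\lceil(C_0T/s)^{3/2}\rceil$. If $n<d$, ignoring $v$ loses at most $dt_v$. Otherwise, split the sorted pairs into consecutive blocks with sizes between $d$ and $2d$. Use the blocks of all hubs as pools in Proposition 5.3, with $\varepsilon=0$ and $b=1$.

In the block of pairs $r,\dots,r'$, each matched activity has overlap at least $\rho_r$. The block thus loses at most $2d(\rho_{r'}-\rho_r)$, and these losses sum to at most $2dt_v$. ∎

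## 6 Lower Bounds and Hardness

In this section, all acceleration and braking times equal $t$, and the letter $\pi$ denotes the circle constant.

### 6.1 Measuring Imbalance

Fix an integer $Q\ge2$. For a signed measure $\mu$ on $\mathbb T$, define the rotation-invariant seminorm
$$\|\mu\|=Q\int_0^1\bigl|\mu([z,z+1/Q))\bigr|\,dz .$$
For point masses,
$$\|\delta_\theta\|=1,\qquad\|\delta_\theta-\delta_{\theta'}\|\le2\min\{1,Q\operatorname{dist}(\theta,\theta')\}.\tag{7}$$
Let $\chi(\theta)=\exp(2\pi\mathrm i\theta)$. Integrating $Q\mu([z,z+1/Q))$ against $\chi(z)$ gives $\int\chi\,d\mu$ times a factor of modulus $(Q/\pi)\sin(\pi/Q)\ge2/\pi$. Hence
$$\|\mu\|\ge\frac2\pi\Bigl|\int\chi\,d\mu\Bigr|.\tag{8}$$

The *imbalance* of a hub $v$ is $\mu_v=\sum_i\delta_{\theta_i}-\sum_j\delta_{\theta_j}$, where $i$ runs over its arrivals and $j$ over its departures.

**Lemma 6.1.** *If $Qt\le T$ and a solution on a hub network has overlap at least $(1-\varepsilon)W$, then $\sum_v\|\mu_v\|\le2\varepsilon W/t$.*

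*Proof.* Extend the matching to a perfect one at each hub. By (7) and Lemma 3.2(b), a matched pair satisfies $\|\delta_{\theta_i}-\delta_{\theta_j}\|\le2(t-o_{ji})/t$. Sum over all pairs. ∎

### 6.2 Offsets That Prevent Cancellation

For $z\in\mathbb R^n$ write $|z|_2=(\frac1n\sum_iz_i^2)^{1/2}$. Let $\mathcal Z(V)$ be the set of all $z\in\mathbb R^n$ with $|z_1|+\sum_i|z_{i+1}-z_i|\le V$. A *$\varrho$-net* is a set of vectors such that every point of $\mathcal Z(V)$ is within $|\cdot|_2$-distance $\varrho$ of one of them.

**Lemma 6.2.** *There is an absolute constant $K_0\ge1$ such that $\mathcal Z(V)$ has a $\varrho$-net of size at most $\exp(K_0V/\varrho)$, for all $n$ and all $V,\varrho>0$.*

*Proof.* For every probability measure on $\mathbb R$, the monotone functions $\mathbb R\to[0,1]$ can be covered by $\exp(O(1/\varrho))$ balls of $L^2$-radius $\varrho$, with an absolute implied constant [VW96, Theorem 2.7.5]. Each vector in $\mathcal Z(V)$ is the difference of two nondecreasing vectors with entries in $[0,V]$. ∎

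We consider $k$ triples of lines passing through $L$ common hubs. The three arrival phases and three departure phases of a triple at a hub form a vector $\zeta\in\mathbb R^6$, with imbalance
$$\mu(\zeta)=\delta_{\zeta_1}+\delta_{\zeta_2}+\delta_{\zeta_3}-\delta_{\zeta_4}-\delta_{\zeta_5}-\delta_{\zeta_6}.$$
For a scalar $c$, the vector $\zeta+c$ has $c$ added to every coordinate.

A *configuration* is a family $z=(z_{rg})_{r\in[k],g\in[L]}$ of such vectors. Put
$$\operatorname{var}(z)=\sum_{r}\sum_{g<L}\|z_{r,g+1}-z_{rg}\|_1,\qquad\Phi(z)=\frac1{8kL}\sum_{r,g}\|\mu(z_{rg})\|.$$
The next lemma provides offsets under which the imbalances of different triples cannot cancel each other much.

**Lemma 6.3.** *For every $\eta>0$ there is an integer $B\ge1$ with the following property. For all integers $k\ge Q\ge2$ and $L=Bk$, there are offsets $c_{rg}\in[0,1)$ such that every configuration $z$ with $\operatorname{var}(z)\le6k$ satisfies*
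$$\Psi(z):=\sum_{g=1}^L\Bigl\|\sum_{r=1}^k\mu(z_{rg}+c_{rg})\Bigr\|\ \ge\ L\sqrt{kQ}\,\bigl(\Phi(z)-\eta\bigr).$$

*Proof.* Choose the offsets independently and uniformly, and put $\Lambda=L\sqrt{kQ}$.

*Step 1: $\mathbb E\Psi(z)\ge\Lambda\Phi(z)$ for every fixed $z$.* Fix $g$ and an interval of length $1/Q$. Let $Y_r$ be its mass under $\mu(z_{rg}+c_{rg})$. The $Y_r$ are independent and integer-valued, with
$$\mathbb EY_r=0,\qquad |Y_r|\le3,\qquad \mathbb E|Y_r|=\|\mu(z_{rg})\|/Q\le6/Q.$$
Thus $Y=\sum_rY_r$ and $v=\mathbb EY^2$ satisfy
$$\frac1Q\sum_r\|\mu(z_{rg})\|\le v\le\frac{18k}Q,\qquad\mathbb EY^4\le3v^2+9v.$$
Hölder's inequality states that $v^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$. Since $k\ge Q$, it gives
$$\mathbb E|Y|\ge \frac v{\sqrt{3v+9}}\ge\frac v8\sqrt{Q/k}.$$
The $g$-th term of $\Psi(z)$ has expectation $Q\,\mathbb E|Y|$. Summing over $g$ proves the claim.

*Step 2: Nets.* A configuration consists of $6k$ real sequences indexed by $g$. Adding an integer to a sequence changes none of $\Psi$, $\Phi$, and $\operatorname{var}$. So we may concatenate the sequences to one vector of length $n=6kL$ whose initial value and jumps between sequences have absolute value at most $1$. It then suffices to treat $z\in\mathcal Z(12k)$.

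Let $\alpha\in(0,1)$ be a constant to be chosen. For $j\ge0$ put
$$\varrho_j=\alpha2^{-j}/Q,\qquad H_j=12K_0k/\varrho_j\ge48\cdot2^j.$$
Let $\mathcal N_j$ be a $\varrho_j$-net of $\mathcal Z(12k)$ with at most $\exp(H_j)$ elements.

We use McDiarmid's inequality [McD89]. If a function of independent variables changes by at most $\gamma_i$ when the $i$-th variable changes, then it deviates from its mean in a given direction by more than $(H\sum_i\gamma_i^2/2)^{1/2}$ with probability at most $\exp(-H)$.

Changing one offset changes $\Psi(z)$ by at most $12$. Take $H=2H_0$ and a union bound. Except with probability $\exp(-H_0)$, all $z\in\mathcal N_0$ satisfy
$$\Psi(z)\ge\Lambda\Phi(z)-12\sqrt{kLH_0}=\Lambda\bigl(\Phi(z)-O(1/\sqrt{\alpha B})\bigr).\tag{9}$$

*Step 3: Increments.* Let $z\in\mathcal N_j$ and $z'\in\mathcal N_{j+1}$ with $|z-z'|_2\le2\varrho_j$. Then $|\Psi(z)-\Psi(z')|$ is at most
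$$\Psi(z,z'):=\sum_g\Bigl\|\sum_r\bigl(\mu(z_{rg}+c_{rg})-\mu(z'_{rg}+c_{rg})\bigr)\Bigr\|.$$
The numbers $\beta_{rg}=\|z_{rg}-z'_{rg}\|_1$ satisfy $\sum\beta_{rg}\le2n\varrho_j$ and $\sum\beta_{rg}^2\le24n\varrho_j^2$.

Consider the mass that the summand $(r,g)$ gives to a fixed interval of length $1/Q$. It has mean zero and absolute value at most $6$. By (7), its mean absolute value is at most $2\beta_{rg}$. Its variance is therefore at most $12\beta_{rg}$. Independence and the Cauchy–Schwarz inequality give
$$\mathbb E\Psi(z,z')\le Q\sum_g\Bigl(12\sum_r\beta_{rg}\Bigr)^{1/2}\le Q\sqrt{24Ln\varrho_j}=12\Lambda\sqrt{\alpha2^{-j}}.$$

Changing $c_{rg}$ changes $\Psi(z,z')$ by at most $4Q\beta_{rg}$. For $H=4H_j$, the deviation in McDiarmid's inequality is
$$O\bigl(Q\varrho_j\sqrt{nH_j}\bigr)=O\bigl(\Lambda\sqrt{\alpha2^{-j}/B}\bigr).$$
There are at most $\exp(3H_j)$ pairs $(z,z')$. Except with probability $\exp(-H_j)$, all of them satisfy
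$$|\Psi(z)-\Psi(z')|\lesssim\Lambda\sqrt{\alpha2^{-j}}.\tag{10}$$

*Step 4: Chaining.* The exceptional probabilities sum to less than $1$. Fix offsets for which (9) holds and (10) holds for all $j$.

For $z\in\mathcal Z(12k)$, choose $z^j\in\mathcal N_j$ with $|z-z^j|_2\le\varrho_j$. Then (10) applies to each pair $(z^j,z^{j+1})$. By (7), $\Psi$ is continuous and $|\Phi(z)-\Phi(z^0)|\le 2Qn\varrho_0/(8kL)\le2\alpha$. Hence
$$\Psi(z)\ge\Psi(z^0)-\sum_{j\ge0}|\Psi(z^j)-\Psi(z^{j+1})|\ge\Lambda\Bigl(\Phi(z)-O\bigl(\sqrt\alpha+1/\sqrt{\alpha B}\bigr)\Bigr).$$
All implied constants are absolute. Choose first $\alpha$ small and then $B$ large, depending only on $\eta$. ∎

### 6.3 A Reduction from 3-Coloring

**Theorem 6.4** (Petrank [Pet94]; Feige et al. [FHKS02]). *There is $\gamma>0$ such that, among graphs of maximum degree at most $5$, it is NP-hard to distinguish 3-colorable graphs from those in which every assignment of three colors leaves at least a $\gamma$-fraction of the edges monochromatic.*

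Call the latter graphs *$\gamma$-far*. We may assume $\gamma\le1/6$, so that the complete graph on four vertices is $\gamma$-far.

*Proof of Theorem 4.2 for $\varepsilon\le\varepsilon_0$.* Put $\eta=\gamma/100$ and take $B$ from Lemma 6.3. Choose
$$P=\lceil300/\gamma\rceil,\qquad\varepsilon_0=(\gamma/1200)^2,\qquad C_1=192P/\eta,\qquad 0<c_0\le\frac{\gamma}{50(600PB+60)}.$$
With $R=d\sqrt\varepsilon+d^{2/3}\in[d^{2/3},2d]$, let
$$k=4P\lceil R\rceil,\qquad Q=P\lceil R^3/d^2\rceil,\qquad L=Bk.$$
Since $1\le R^3/d^2\le4R$, we have
$$2\le Q\le k\le8PR,\qquad Q\le2PR^3/d^2,\qquad\sqrt{kQ}\ge2PR^2/d.\tag{11}$$
Also $T\ge C_1dt\ge12kt/\eta\ge Qt$.

Take the offsets from Lemma 6.3 and round them down to multiples of $1/T$. By (7), this changes $\Psi$ by at most $12kLQ/T\le\eta L\sqrt{kQ}$. The lemma thus remains valid with $2\eta$ in place of $\eta$. The offsets form a fixed finite table that does not depend on the input graph.

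*Construction.* Let $(U,F)$ be a graph of maximum degree at most $5$ without isolated vertices. For each edge $f\in F$ create $L$ *main hubs* $(f,1),\dots,(f,L)$. There are $N=L|F|$ of them in total.

For each $r\in[k]$ create the following *core lines*.

- For each edge $f$, the line $(f,r)$ serves $(f,1),\dots,(f,L)$.
- For each vertex $u$, the line $(u,r)$ serves $(f,1),\dots,(f,L)$ for every edge $f$ at $u$, one edge after another.

The main hubs of $f=uv$ are thus served by the $k$ triples $\{(u,r),(v,r),(f,r)\}$.

In addition, each main hub gets its own *twin hub* and $3d$ *shuttle lines*. These serve only the twin and then the main hub. Every line has an arrival and a departure at each of its stations, and all energy activities are present. This is a $d$-hub network with $W=tN(3k+6d)$.

All waiting activities have lower bound $T/3-t$. Without extra time, a departure phase therefore exceeds the preceding arrival phase by $1/3$. Driving activities of shuttles have lower bound $T/3$. A core line with index $r$ driving from $(f,g)$ to $(f',g')$ has lower bound
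$$\bigl(T(c_{rg'}-c_{rg})-T/3+t\bigr)\bmod T.$$
Hence, in any timetable, each core line $\ell$ with index $r$ has a starting value $\varphi_\ell$ such that its arrival and departure phases at $(f,g)$ are
$$\varphi_\ell+c_{rg}+y\qquad\text{and}\qquad\varphi_\ell+c_{rg}+\tfrac13+y'.\tag{12}$$
Here $Ty$ and $Ty'$ are the extra times accumulated by $\ell$ up to the respective event.

Line activities of core lines get weight $d$, and those of shuttles get weight $k$. There are at most $6kN$ of the former and $9dN$ of the latter, so $w(A_{\rm line})\le15kdN$. The construction takes polynomial time.

*3-colorable graphs.* Color the vertices properly with $0,1,2$, and give each edge the color missing at its ends. A core line takes the color of its vertex or edge. Split the shuttles of each main hub into triples colored $0,1,2$.

Use no extra time. A core line of color $p$ and index $r$ first arrives at time $T(p/3+c_{r1})\bmod T$, and a shuttle of color $p$ at time $Tp/3$. At each hub, the arrival phases of a triple are then spaced by $1/3$, so they coincide with its departure phases as a set. This gives overlap $W$ and $\Delta=0$.

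*$\gamma$-far graphs.* Suppose that a solution has overlap at least $(1-\varepsilon)W$ and $\Delta\le c_0\tau w(A_{\rm line})$. Put $\sigma=c_0/R$. Let $D_{\rm core}$ and $D_{\rm sh}$ be the total extra times of the core lines and of the shuttles, divided by $T$. By the choice of weights,
$$D_{\rm core}\le15\sigma kN,\qquad D_{\rm sh}\le15\sigma dN.\tag{13}$$
For a main hub $v$, let $\mu_v^{\rm core}$ be the part of $\mu_v$ that comes from core lines. We derive contradictory bounds on
$$X=\frac1{N\sqrt{kQ}}\sum_{v\text{ main}}\|\mu_v^{\rm core}\|.$$

*Upper bound on $X$.* Without extra time, the shuttles' part of $\mu_v$ would be a rotation of the imbalance of the twin of $v$. Relative to this rotation, each of a shuttle's two events at $v$ is displaced by at most the total extra time of that shuttle. So (7) and Lemma 6.1 yield
$$\sum_{v\text{ main}}\|\mu_v^{\rm core}\|\le\sum_{v\text{ hub}}\|\mu_v\|+4QD_{\rm sh}\le N\,(6\varepsilon k+12\varepsilon d+60Q\sigma d).$$
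Using (11) and $\sqrt\varepsilon\le R/d$, we obtain
$$X\le24\sqrt\varepsilon+6/P+60c_0.\tag{14}$$

*Lower bound on $X$.* For $f=uv$ let
$$S_{fr}=\bigl|\chi(\varphi_{(u,r)})+\chi(\varphi_{(v,r)})+\chi(\varphi_{(f,r)})\bigr|\le 3.$$
We first show that
$$\sum_{f\in F}S_{fr}\ge\gamma|F|\qquad\text{for each }r\in[k].\tag{15}$$
Cut $\mathbb T$ into three equal intervals at a uniformly random rotation. Color each vertex $u$ by the interval containing $\varphi_{(u,r)}$. An edge $f=uv$ with $\operatorname{dist}(\varphi_{(u,r)},\varphi_{(v,r)})=\zeta$ is monochromatic with probability $\max\{0,1-3\zeta\}$. For $\zeta\le1/3$, concavity of the cosine gives
$$S_{fr}\ge2\cos(\pi\zeta)-1\ge1-3\zeta.$$
So the sum in (15) is at least the expected number of monochromatic edges, which proves (15).

Let $D_{fr}$ be the total extra time of the three lines of the triple $(f,r)$ along their entire routes, divided by $T$. Put $D_f=\sum_rD_{fr}$. Let $z^f$ be the configuration formed by the values (12) at the main hubs of $f$, with the terms $c_{rg}$ omitted. Then $\operatorname{var}(z^f)\le2D_f$.

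The function $\chi$ is $2\pi$-Lipschitz, and $|1-\chi(1/3)|=\sqrt3$. Therefore (8) and (12) give
$$\|\mu(z^f_{rg})\|\ge\frac2\pi\bigl(\sqrt3\,S_{fr}-4\pi D_{fr}\bigr)\ge S_{fr}-8D_{fr}.$$
Consequently,
$$\frac1{L\sqrt{kQ}}\sum_{g}\|\mu^{\rm core}_{(f,g)}\|\ \ge\ \frac1{8k}\sum_rS_{fr}-\frac{D_f}k-2\eta.\tag{16}$$
Indeed, for $D_f\le3k$ this follows from Lemma 6.3, and for $D_f>3k$ the right-hand side is negative.

Each core line serves the hubs of at most five edges. By (11) and (13), the average of $D_f/k$ over $f$ is thus at most $75\sigma L\le600PBc_0$. Averaging (16) and using (15), we get
$$X\ge\gamma/8-600PBc_0-2\eta.$$
Together with (14) and the choice of constants, this implies $\gamma/8\le4\gamma/50$, a contradiction.

This proves (b). Applying the construction to the complete graph on four vertices proves (a) for $\varepsilon\le\varepsilon_0$. ∎

### 6.4 Recovering Half of the Overlap

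For $\varepsilon\in(\varepsilon_0,1/2]$ we have $\tau\le T/(d\sqrt{\varepsilon_0})$. After decreasing $c_0$ if necessary, the next result therefore completes the proof of Theorem 4.2(a).

**Proposition 6.5.** *There is an absolute constant $c_1>0$ such that, for $T\ge40dt$ and any prescribed span, some $d$-hub network without transfers has $\Delta>c_1(T/d)\,w(A_{\rm line})$ for every solution with overlap at least $W/2$.*

*Proof.* Let $d$ lines arrive at and depart from the same $L\ge d/c_1$ hubs, with weight $1$ on all line activities. There are $N=dL$ arrivals, and $W=tN$. Draw all event times independently and uniformly from $\{0,\dots,T-1\}$. Choose the lower bounds so that this timetable has no extra time, and let $c$ be its phases.

Any timetable with $\Delta\le c_1(T/d)w(A_{\rm line})$ has phases $c+y$, where the total variation of $y$ along the lines is at most $2c_1L$. Concatenating the lines as in Lemma 6.3, we may take $y\in\mathcal Z(3c_1L)$. Fix a $1/(400d)$-net of this set with at most $\exp(1200K_0c_1N)$ elements.

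For a net point $y'$, call an arrival *close* if, under the phases $c+y'$, some departure at its hub lies within distance $1/(10d)$. Given the departure times, the arrivals are close independently, each with probability at most $1/5+d/T<1/4$. By Hoeffding's inequality, at least $N/3$ arrivals are close with probability at most $\exp(-N/72)$. For small $c_1$, we can thus fix $c$ such that every net point has fewer than $N/3$ close arrivals.

Suppose now that a solution with phases $c+y$ has overlap at least $W/2$. By Lemma 3.2(b), it has at least $N/2$ matched pairs at distance less than $t/T\le1/(40d)$. A nearest net point differs from $y$ by more than $1/(40d)$ in at most $2N/100$ coordinates. For this net point, at least $N/2-N/50>N/3$ arrivals are close, a contradiction. ∎

### 6.5 Transfers

Finally, we quantify the conflict between transfers and overlap described in [RJLS26, Section 5].

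**Proposition 6.6.** *Consider one station with $d\ge2$ lines, all transfer and energy activities, all lower bounds zero, and $T\ge4t$. There is a timetable without extra time. However, in every solution with overlap at least $(1-\varepsilon)W$, the mean extra time of the transfers is at least*
$$(1-\varepsilon)^2\,\frac{T-4t}2-\frac T{d-1}.$$

*Proof.* For the first claim, schedule all events at time $0$.

For the second, note that $m\ge(1-\varepsilon)d$ matched activities have positive overlap, and hence tension in $(0,2t)$. Take any two of them, $ji$ and $j'i'$, possibly equal. The tensions along the closed walk $j,i,j',i',j$ sum to a positive multiple of $T$, so $x_{ij'}+x_{i'j}\ge T-4t$.

The $m^2$ activities $ij'$ therefore have total tension at least $m^2(T-4t)/2$. At most $d$ of them are waiting activities, each with tension less than $T$. Subtract these and divide by the number $d(d-1)$ of transfers. ∎

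## 7 Conclusion and Outlook

On networks with at least $d$ lines per hub, recovering all but an $\varepsilon$-fraction of the overlap costs $\Theta(T/(d\sqrt\varepsilon+d^{2/3}))$ per driving or waiting activity in the worst case. This price grows like $1/\sqrt\varepsilon$ until $\varepsilon$ reaches $d^{-2/3}$. From there on, full overlap costs only a constant factor more. For small $\varepsilon$, the same expression is the best additive guarantee achievable in polynomial time, unless P = NP.

The results are asymptotic in $d$, and the constants in our proofs are too large to give useful numbers for a station such as Berlin Ostkreuz. Like the basic model of [RJLS26], they do not include headway or track occupation constraints. Our lower-bound instances also use dwell times of the order of the period. It remains open how far the price drops when all dwell times are short, and whether Theorem 5.2 has a version that preserves the order of trains on shared tracks.

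## List of Symbols

| Symbol | Description |
|---|---|
| $A_{\rm line}$ | driving and waiting activities |
| $d$ | lower bound on the number of lines at a hub |
| $\Delta$ | passenger-weighted extra time |
| $\varepsilon$ | permitted relative loss of overlap |
| $\mu_v$ | imbalance of hub $v$ |
| $s$ | permitted extra time per line activity |
| $T$ | period |
| $\tau$ | $T/(d\sqrt\varepsilon+d^{2/3})$ |
| $\theta_e$ | phase of event $e$ |
| $W$ | matching bound on the overlap |
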